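# The Worst-Case Saving from an Inscribed Ball in the Center-Cut Algorithm for Convex Binary Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The center-cut algorithm measures its progress by the radius of a ball that is inscribed in the current cuts and centered at an integer point. We determine how quickly this radius must decrease for convex problems whose $m$ variables are all binary. For $4/\sqrt m\le\rho\le\sqrt m$, the largest possible number of iterations with Euclidean radius at least $\rho$ is $2^{m-\Theta(\rho\sqrt m)}$. The lower bound extends, up to a factor $2m$, to every randomized algorithm that searches for a feasible solution using values and gradients of the constraints. It holds even if a ball of radius $\rho$ around some feasible solution is known to satisfy the nonlinear constraints. The standard hard example, a ball containing no binary point, is not the worst case, since it gives a saving that is larger by a logarithmic factor. We also determine the order of the saving for every $\ell_p$-norm, with constants independent of $p$.

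## 1 Introduction

Many algorithms for convex mixed-integer nonlinear programming (MINLP) replace the nonlinear constraints by a growing collection of linear cuts. With $m$ binary variables, $2^m$ cuts may be needed. Hijazi et al. (2014) showed this for outer approximation, using a ball that meets every edge of the unit cube but contains no vertex. The number $2^m$ also appears in the theorem of Doignon (1973), and in the upper and lower bounds on the number of first-order queries in mixed-integer convex optimization, see Basu & Oertel (2017) and Basu et al. (2023).

The center-cut algorithm of Kronqvist et al. (2018), which builds on Elzinga & Moore (1975), is designed for problems where a feasible solution has some room around it. Its trial solution is the center of a largest ball inside the cuts. The center must satisfy the linear and integer constraints, while the ball extends in all directions, including those of the integer variables. Kronqvist et al. prove that the radius tends to zero, and they deduce finite convergence from the existence of a ball of positive radius. They give no rate, and the factor $2^m$ in the query bounds above does not depend on such a radius. It is therefore natural to ask how much of this factor a ball of radius $\rho$ removes, and whether another algorithm could remove more.

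Here we answer both questions, up to absolute constants in the saving, for pure binary problems. Let $k=\rho\sqrt m$ with $1\le k\le m$. We prove that the worst-case number of iterations with Euclidean radius at least $\rho$ lies between

$$2^{m-192k}\quad\text{and}\quad 2k\,2^{m-k}.$$

We also construct problems with one continuously differentiable convex constraint, satisfied by a ball of radius $\rho$ around a binary point, that are hard for every first-order algorithm. Finding a feasible solution with probability $1/2$ takes at least $2^{m-192k}/(2m)$ evaluations. Thus a ball of radius one is worth on the order of $\sqrt m$ binary variables, and no algorithm in this model gains more in the worst case.

For the $\ell_p$-norm, let $1/p+1/q=1$ and $k=\rho m^{1/q}$. For $64\le k\le m$, we show that the saving in the exponent has order

$$k\min\{q,\ \log_2(8m/k)\}.$$

The main difficulty is the lower bound. The example of Hijazi et al. leads to error-correcting codes and gives only $2^{m-\Theta(k\log(m/k))}$ iterations. We replace the code by a much denser set, together with a different weighting of the coordinates at every vertex of the cube.

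The closest combinatorial work that we know of is by Alon & Holzman (2020). They bound families of binary vectors with no *focal family*, meaning one vector and several others that differ from it on pairwise disjoint sets of coordinates. Our first upper bound is a weighted version of their counting argument. Their random construction loses the same logarithm as the ball example, and Deuber et al. (1997) improved on random constructions in the related problem for sunflowers. Our problem is more restrictive than excluding such configurations, since at each vertex one linear inequality must handle all other points simultaneously. The construction uses two known devices: clustering by a random ordering of centers (Calinescu et al., 2005), and protecting different layers of information against different numbers of errors (Blokh & Zyablov, 1974).

## 2 Background

Let $C=\{0,1\}^m$. We consider the problem

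$$\min_{\mathbf y\in N\cap L\cap C}\ \mathbf c^T\mathbf y, \tag{P}$$

where $L$ is a polyhedron and $N=\{\mathbf y\in\mathbb R^m\mid g_1(\mathbf y)\le0,\dots,g_l(\mathbf y)\le 0\}$. We make the following assumptions.

**Assumption 1.** Each nonlinear function is convex and continuously differentiable on $\mathbb R^m$.

**Assumption 2.** The set $L\cap C$ is nonempty, and $\mathbf c\ne\mathbf 0$.

Fix $p\in[1,\infty]$, and let $q$ be the conjugate exponent. The original algorithm has $p=q=2$. Write each cut as $\mathbf a^T\mathbf y\le\beta$ with $\|\mathbf a\|_q=1$. The $\ell_p$-ball with center $\mathbf y$ and radius $r$ satisfies this cut exactly when $\mathbf a^T\mathbf y+r\le\beta$. In iteration $i$, the algorithm obtains $(\mathbf y^i,r^i)$ from

$$\max\ \{r\mid \mathbf y\in L\cap C,\ \ \mathbf a^T\mathbf y+r\le\beta\ \text{ for all current cuts}\}. \tag{1}$$

In the first iteration there are no cuts, $\mathbf y^1$ is any point of $L\cap C$, and $r^1=\infty$.

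If $\mathbf y^i\notin N$, the algorithm adds the linearizations of the violated constraints at $\mathbf y^i$. A violated constraint with zero gradient proves infeasibility and ends the run. If $\mathbf y^i\in N$, it adds the objective cut $\mathbf c^T\mathbf y\le\mathbf c^T\mathbf y^i$ and the linearizations of the active constraints. In both cases some new cut is violated or tight at $\mathbf y^i$. Its normal $\mathbf a_i$ therefore satisfies

$$\mathbf a_i^T(\mathbf y^i-\mathbf y^j)\ge r^j\qquad\text{for all } j>i. \tag{2}$$

We denote by $I_p(m,\rho)$ the largest number of iterations with $r^i\ge\rho$, over all problems (P) and all choices among the optimal solutions of (1). We call (P) *$\rho$-deep* if $N$ contains an $\ell_p$-ball of radius $\rho$ centered at a point of $L\cap C$. The bounds are expressed through

$$k=\rho\,m^{1/q},\qquad \lambda=\min\{q,\ \log_2(8m/k)\}. \tag{3}$$

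We always assume $0<k\le m$, since for $k>m$ the radius exceeds the diameter of the cube. Thus $\lambda\ge1$, and $\lambda=2$ in the Euclidean case.

For $\mathbf y,\mathbf z\in C$, let $\Delta(\mathbf y,\mathbf z)$ be the set of coordinates where they differ, and let $d(\mathbf y,\mathbf z)=|\Delta(\mathbf y,\mathbf z)|$ be their Hamming distance. For a weight vector $\mathbf w$ and a set $J$ of coordinates, we write $w(J)=\sum_{j\in J}w_j$. Finally, $V(t)=\sum_{0\le j\le t}\binom mj$ is the size of a Hamming ball. We use the standard estimate $V(t)\le(em/t)^t$ for $0<t\le m$.

## 3 An upper bound on the number of iterations

Lemma 1 of Kronqvist et al. (2018) uses (2) to show that the centers are far apart. On the cube, Euclidean distance $\rho$ only means Hamming distance $\rho^2$, which gives no saving for $\rho\le1$. More is obtained by using the fact that one vector separates a center from all later centers.

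**Lemma 1.** *Let $\mathbf y^1,\dots,\mathbf y^M\in C$. Suppose there are vectors $\mathbf a_i$ with $\|\mathbf a_i\|_q\le1$ such that $\mathbf a_i^T(\mathbf y^i-\mathbf y^j)\ge\rho$ whenever $i<j$. Then*

$$M\le 2k\,2^{m-k}\quad\text{if } 1\le k\le m, \tag{4}$$

$$M\le 2\cdot2^{m-k\lambda/32}\quad\text{if } 16\le k\le m. \tag{5}$$

*Proof.* Let $\mathbf w^i=m^{1/q}|\mathbf a_i|$, with absolute values taken coordinatewise. Then $\|\mathbf w^i\|_q\le m^{1/q}$, the average entry of $\mathbf w^i$ is at most one, and

$$w^i\big(\Delta(\mathbf y^i,\mathbf y^j)\big)\ge k\qquad(i<j). \tag{6}$$

In particular the points are distinct, which proves (4) for $k=1$.

For $k>1$, choose a uniformly random set $Q$ of $s=\lceil k\rceil-2$ coordinates. By Markov's inequality, $w^i(Q)<k$ with probability at least $1-s/k$. In that event, (6) shows that no later point agrees with $\mathbf y^i$ outside $Q$. For a given $Q$, the event therefore occurs for at most $2^{m-s}$ indices, and

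$$M(1-s/k)\le2^{m-s}.$$

With $u=k-s\in(1,2]$, this gives $M\le k\,2^{m-k}\,2^u/u\le2k\,2^{m-k}$.

To prove (5), put

$$t=\lceil k/8\rceil-1,\qquad b=\lfloor2^\lambda\rfloor,\qquad s=bt.$$

Then $k/16\le t<k/8$, $b\ge2^{\lambda/2}$, and $s\le\min\{m,2^qk/8\}$.

Let $H_i$ be the set of coordinates where $\mathbf w^i$ exceeds $2$. This set is empty if $q=\infty$. Otherwise $w^i(H_i)\le2^{1-q}\|\mathbf w^i\|_q^q\le2^{1-q}m$. For a uniformly random set $Q$ of $s$ coordinates, the expectation of $w^i(H_i\cap Q)$ is thus at most $k/4$.

Call $i$ *good* if $w^i(H_i\cap Q)\le k/2$. By Markov's inequality, we can fix $Q$ so that at least $M/2$ indices are good. If $i<j$ are good and their points agree outside $Q$, then (6) gives

$$k\le k/2+2\,d(\mathbf y^i,\mathbf y^j),$$

and hence $d(\mathbf y^i,\mathbf y^j)>2t$. Assign to each good index the points obtained from $\mathbf y^i$ by changing exactly $t$ coordinates in $Q$. These sets are pairwise disjoint, and each has $\binom{bt}{t}\ge b^t\ge2^{k\lambda/32}$ elements. This proves (5). □

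**Theorem 1.** *The number $I_p(m,\rho)$ satisfies the bounds (4) and (5) in their stated ranges. On a $\rho$-deep problem, the center-cut algorithm with stopping tolerance below $\rho$ finds a feasible solution within $I_p(m,\rho)$ iterations.*

*Proof.* By (2), Lemma 1 applies to the centers of the iterations with $r^i\ge\rho$. Until a feasible solution has been found, all cuts are valid for $N$, and therefore for the ball in the definition of a $\rho$-deep problem. Hence $r^i\ge\rho$ in every iteration up to and including the first feasible one. □

The upper bounds extend to problems that also have $n$ continuous variables, confined by $L$ to a set of $\ell_p$-diameter $R$. Inequality (2) still holds, since optimizing the continuous variables at a feasible center can only strengthen the objective cut. By comparing volumes, the range of these variables can be covered by $(1+4Rm^{1/q})^n$ sets of diameter at most $m^{-1/q}$. Within one such set, the binary parts of the centers satisfy Lemma 1 with $k-1$ in place of $k$. The bounds therefore hold with this replacement, multiplied by the number of sets.

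In the next section, we compare Theorem 1 with the standard hard example.

## 4 Illustrative example

Let $p=2$ and $L=[0,1]^m$, and consider the constraint of Hijazi et al. (2014),

$$\sum_{j=1}^m\Big(y_j-\frac12\Big)^2\le\frac{m-1}4. \tag{Ex 1}$$

Every binary point violates it by $1/4$, and the gradient there has norm $\sqrt m$. On binary points, the cut generated at $\mathbf y^i$ enters (1) as

$$r\sqrt m\le d(\mathbf y,\mathbf y^i)-\tfrac14 .$$

Suppose that $k$ is an integer with $2\le k\le m/2$. The centers with radius at least $\rho$ then form a maximal set with pairwise Hamming distances greater than $k$. Their number lies between $2^m/V(k)$ and $2^m/V(\lfloor k/2\rfloor)$, and is therefore

$$2^{m-\Theta(k\log(m/k))}.$$

Theorem 1 guarantees a saving of only about $k$, so the example might suggest that the theorem misses a logarithm. However, every cut in (Ex 1) gives the same weight to all coordinates. A cut with the same Euclidean norm can put much larger weights on a small fraction of them. Next, we use this freedom to remove the logarithm.

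## 5 Construction of a dense separated set

We look for a large set $S\subset C$ such that each vertex $\mathbf y$ has a cut that comes close to at most one point of $S$. We allow $S$ to contain many points near $\mathbf y$ in Hamming distance. However, at least half of the changes needed to reach any of them must lie in one small set of coordinates, to which the cut can give a large weight. Lemma 2 arranges this at one distance scale, with a loss in density that does not depend on $m$.

**Lemma 2.** *For all integers $D\ge1$ and $b\ge3$, there is a set $T\subset C$ with $|T|\ge2^m(2b)^{-4D}$ and the following property. If $\mathbf y\in C$ is within Hamming distance $D$ of at least two points of $T$, then there is a set $J$ of at most $3m/b$ coordinates such that*

$$|\Delta(\mathbf z,\mathbf y)\cap J|\ge\tfrac12\,d(\mathbf z,\mathbf y)\qquad\text{for all }\mathbf z\in T\text{ with }d(\mathbf z,\mathbf y)\le D. \tag{7}$$

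*Proof.* Let $R=\lfloor m/b\rfloor$ and $B=bD$. Partition the coordinates into blocks $P_1,\dots,P_B$ of size at most $\lceil m/B\rceil$, allowing empty blocks. Choose independent, uniformly random orderings of $C$ and of $\{0,\dots,m\}^B$.

For $\mathbf z\in C$, let the *anchor* $\mathbf u(\mathbf z)$ be the first point of $C$ within Hamming distance $R+2D$ of $\mathbf z$. Define the *profile* of $\mathbf z$ by

$$\boldsymbol\nu(\mathbf z)=\big(|\Delta(\mathbf z,\mathbf u(\mathbf z))\cap P_h|\big)_{h=1}^B .$$

We include $\mathbf z$ in $T$ if both of the following hold:

1. $d(\mathbf z,\mathbf u(\mathbf z))\le R$.
2. The profile $\boldsymbol\nu(\mathbf z)$ precedes every other element of $\{0,\dots,m\}^B$ within $\ell_1$-distance $2D$ of it.

First, we estimate the size of $T$. For $R\le j<m$, we have

$$V(j+1)\le V(j)\Big(1+\frac{m-j}{j+1}\Big)=V(j)\,\frac{m+1}{j+1}\le b\,V(j),$$

because $b(R+1)\ge m+1$. The bound $V(j+1)\le bV(j)$ is trivial for $j\ge m$. Condition 1 therefore has probability $V(R)/V(R+2D)\ge b^{-2D}$.

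By splitting vectors into positive and negative parts, we see that an $\ell_1$-ball of radius $2D$ in $\mathbb Z^B$ has at most

$$\binom{2B+2D}{2D}\le\big(e(b+1)\big)^{2D}\le(4b)^{2D}$$

points. Given the first ordering, condition 2 thus has probability at least $(4b)^{-2D}$. The expected size of $T$ is at least $2^m(2b)^{-4D}$, and we fix orderings that attain this size.

Next, let $\mathbf z,\mathbf z'\in T$ with $d(\mathbf z,\mathbf z')\le2D$. By condition 1, both anchors are within distance $R+2D$ of both points. Neither anchor can precede the other, so they coincide. It follows that

$$\|\boldsymbol\nu(\mathbf z)-\boldsymbol\nu(\mathbf z')\|_1\le d(\mathbf z,\mathbf z')\le2D,$$

and by condition 2 the profiles coincide as well.

Now let $\mathbf y$ be as in the statement. All points of $T$ within distance $D$ of $\mathbf y$ have the same anchor $\mathbf u$ and the same profile. If $B\ge m$, every block has at most one element, and the anchor and profile determine the point. Since there are at least two such points, we have $B<m$, and every block has at most $2m/B$ elements.

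Fix one of these points, $\mathbf z^0$. Let $J$ be the union of $\Delta(\mathbf z^0,\mathbf u)$ and all blocks that meet $\Delta(\mathbf z^0,\mathbf y)$. There are at most $D$ such blocks, so

$$|J|\le R+2mD/B\le3m/b.$$

We verify (7) block by block. If $P_h$ meets $\Delta(\mathbf z^0,\mathbf y)$, then $P_h\subset J$. Otherwise $\mathbf y$ agrees with $\mathbf z^0$ on $P_h$. In that case $\Delta(\mathbf z,\mathbf y)\cap P_h$ is the symmetric difference of

$$\Delta(\mathbf z,\mathbf u)\cap P_h\quad\text{and}\quad\Delta(\mathbf z^0,\mathbf u)\cap P_h .$$

These two sets have equal size, since the profiles agree. Exactly half of their symmetric difference therefore lies in the second set, which is contained in $J$. □

A large weight on $J$ forces any point at small weighted distance from $\mathbf y$ to be within a smaller Hamming distance. We can then use Lemma 2 again at that distance. The distances decrease geometrically, so the losses in density have a convergent sum in the exponent.

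**Theorem 2.** *Let $0<k\le m$. There are a set $S\subset C$ with*

$$|S|\ge2^{m-96k\lambda}$$

*and positive vectors $\mathbf w^{\mathbf y}$, $\mathbf y\in C$, with $\|\mathbf w^{\mathbf y}\|_q=1$, such that for every $\mathbf y\in C$ at most one $\mathbf s\in S$ satisfies $w^{\mathbf y}(\Delta(\mathbf s,\mathbf y))\le\rho$.*

*Proof.* Suppose first that $\lambda=\log_2(8m/k)$. Give every coordinate the weight $m^{-1/q}$, and let $S$ be a maximal set with pairwise Hamming distances greater than $2k$. At most one point of $S$ is within distance $k$ of any $\mathbf y$, as required. Maximality gives $|S|\ge2^m/V(2k)$. Finally, $V(2k)\le2^{2k\lambda}$, by the standard estimate if $2k\le m$ and by $V(2k)=2^m$ otherwise.

In the remaining case $\lambda=q<\infty$. For $h=0,1,\dots$, put

$$D_h=\lfloor2k/4^h\rfloor,\qquad W_h=2^{2h+3},\qquad b_h=2^{\lceil q(2h+3)\rceil+h+3}.$$

For each of the finitely many $h$ with $D_h\ge1$, let $T_h$ be given by Lemma 2 with parameters $D_h$ and $b_h$. The property in that lemma is preserved when a fixed vector is added modulo 2 to every point of the set. Under independent uniform translations, the expected density of the intersection of the sets is the product of their densities. We can therefore translate them so that $S=\bigcap_hT_h$ satisfies

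$$m-\log_2|S|\le\sum_h4D_h\log_2(2b_h)\le8kq\sum_{h\ge0}\frac{3h+8}{4^h}=96kq.$$

If there is no such $h$, the intersection is understood to be $C$.

Fix $\mathbf y\in C$. Let $J_h$ be the set given by Lemma 2 for $T_h$ and $\mathbf y$, or the empty set if fewer than two points of $T_h$ are within distance $D_h$ of $\mathbf y$. Define

$$v_j=\max\big(\{1\}\cup\{W_h\mid j\in J_h\}\big).$$

Then

$$\frac1m\|\mathbf v\|_q^q\le1+\sum_h\frac{3W_h^q}{b_h}\le1+3\sum_{h\ge0}2^{-h-3}<2,$$

so $\|\mathbf v\|_q\le2m^{1/q}$. We take $\mathbf w^{\mathbf y}=\mathbf v/\|\mathbf v\|_q$.

Suppose that two distinct points of $S$ have weighted distance at most $\rho$ from $\mathbf y$. Each of them satisfies $v(\Delta(\mathbf s,\mathbf y))\le2k$. Since all $v_j\ge1$, both are within Hamming distance $D_0$ of $\mathbf y$. If both are within distance $D_h\ge1$, then (7) gives, for each of them,

$$2k\ge v(\Delta(\mathbf s,\mathbf y))\ge\tfrac12W_h\,d(\mathbf s,\mathbf y)=4^{h+1}d(\mathbf s,\mathbf y).$$

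Both are then within distance $D_{h+1}$. Eventually $D_h=0$, and both points equal $\mathbf y$, which is a contradiction. □

## 6 Proof of the lower bound

We now turn the weights into a convex constraint. We consider any algorithm that learns about the constraint only by evaluating its value and gradient at adaptively chosen points of $\mathbb R^m$. The algorithm may be randomized, and all other computation is free. We say that it has found a feasible solution once it has evaluated one. The proof hides a feasible region near one of many points, which is a standard approach to oracle lower bounds, see *e.g.,* Basu et al. (2023).

Take $S$ and the weights from Theorem 2, and define

$$(\mathbf a_{\mathbf y})_j=(2y_j-1)\,w^{\mathbf y}_j,\qquad\delta_{\mathbf y}(\mathbf z)=\mathbf a_{\mathbf y}^T(\mathbf y-\mathbf z).$$

For binary $\mathbf z$, we have $\delta_{\mathbf y}(\mathbf z)=w^{\mathbf y}(\Delta(\mathbf z,\mathbf y))$, which is positive unless $\mathbf z=\mathbf y$. By Theorem 2, the sets

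$$Y_{\mathbf s}=\{\mathbf y\in C\mid\delta_{\mathbf y}(\mathbf s)\le\rho\},\qquad\mathbf s\in S,$$

are pairwise disjoint, and $\mathbf s\in Y_{\mathbf s}$.

For $\eta>0$, the point $\boldsymbol\pi_{\mathbf y}=\mathbf y-\eta\,\mathbf a_{\mathbf y}/\|\mathbf a_{\mathbf y}\|_2^2$ is the Euclidean projection of $\mathbf y$ onto the halfspace $\{\delta_{\mathbf y}\ge\eta\}$. Since $C$ is finite, we can choose $\eta$ so small that

$$\delta_{\mathbf y}(\mathbf s)\ge\rho+\eta\qquad(\mathbf s\in S,\ \mathbf y\in C\setminus Y_{\mathbf s}), \tag{8}$$

$$\delta_{\mathbf y'}(\mathbf y)\ge\eta,\quad\delta_{\mathbf y'}(\boldsymbol\pi_{\mathbf y})\ge\eta\qquad(\mathbf y,\mathbf y'\in C,\ \mathbf y\ne\mathbf y'). \tag{9}$$

Define the polyhedra

$$K_0=\{\mathbf z\mid\delta_{\mathbf y}(\mathbf z)\ge\eta\ \ \forall\mathbf y\in C\},\qquad K_{\mathbf s}=\{\mathbf z\mid\delta_{\mathbf y}(\mathbf z)\ge\eta\ \ \forall\mathbf y\in C\setminus Y_{\mathbf s}\}.$$

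They are nonempty by (9). Choose $0<\theta<\min_{\mathbf y}\eta^2/\|\mathbf a_{\mathbf y}\|_2^2$, and put

$$g_0(\mathbf z)=\operatorname{dist}_2(\mathbf z,K_0)^2-\theta,\qquad g_{\mathbf s}(\mathbf z)=\operatorname{dist}_2(\mathbf z,K_{\mathbf s})^2-\theta.$$

These functions are convex and continuously differentiable. The gradient at $\mathbf z$ is $2(\mathbf z-\boldsymbol\pi)$, where $\boldsymbol\pi$ is the projection of $\mathbf z$ onto the corresponding polyhedron. Each function defines a problem (P) with one nonlinear constraint, $L=[0,1]^m$, and a common nonzero objective.

**Lemma 3.** *The problem defined by $g_0$ is infeasible, and every problem defined by a function $g_{\mathbf s}$ is $\rho$-deep. For each $\mathbf z\in\mathbb R^m$, there is a set $A(\mathbf z)\subset S$ such that*

$$g_{\mathbf s}(\mathbf z)=g_0(\mathbf z),\qquad\nabla g_{\mathbf s}(\mathbf z)=\nabla g_0(\mathbf z)\qquad\text{for all }\mathbf s\in S\setminus A(\mathbf z).$$

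*We have $|A(\mathbf z)|\le m$ in general, and $|A(\mathbf z)|\le1$ if $\mathbf z$ is binary.*

*Proof.* By (9), the projection of a binary point $\mathbf y$ onto $K_0$ is $\boldsymbol\pi_{\mathbf y}$. The choice of $\theta$ then gives $g_0(\mathbf y)>0$. Since $\|\mathbf a_{\mathbf y}\|_q=1$, inequality (8) and Hölder's inequality show that $K_{\mathbf s}$ contains the $\ell_p$-ball of radius $\rho$ around $\mathbf s$.

Let $\boldsymbol\pi$ be the projection of $\mathbf z$ onto $K_0$. By the optimality conditions and Carathéodory's theorem, $\mathbf z-\boldsymbol\pi$ is a nonnegative combination of at most $m$ normals $\mathbf a_{\mathbf y}$ of constraints active at $\boldsymbol\pi$. If $\mathbf z$ is binary, the single normal $\mathbf a_{\mathbf z}$ suffices.

Let $A(\mathbf z)$ consist of those $\mathbf s$ for which $Y_{\mathbf s}$ contains one of the selected indices $\mathbf y$. The bounds on its size follow because the sets $Y_{\mathbf s}$ are disjoint. For any other $\mathbf s$, the polyhedron $K_{\mathbf s}$ contains $\boldsymbol\pi$ and retains all the selected constraints. Hence $\boldsymbol\pi$ is also the projection onto $K_{\mathbf s}$, and the values and gradients agree. □

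Every feasible binary point of these problems is strictly feasible. Indeed, by (9) and the choice of $\theta$, we have $g_{\mathbf s}=-\theta$ on $Y_{\mathbf s}$ and $g_{\mathbf s}>0$ on $C\setminus Y_{\mathbf s}$. The difficulty is thus not caused by a failure of Slater's condition.

**Theorem 3.** *Let $0<k\le m$ and $M=2^{m-96k\lambda}$.*

*(a) On the problem defined by $g_0$, every run of the center-cut algorithm has $r^i\ge\rho$ for all $i\le\lceil M\rceil$. In particular, $I_p(m,\rho)\ge M$.*

*(b) Suppose that an algorithm finds a feasible solution within $E$ evaluations, with probability at least $1/2$, on each of the $\rho$-deep problems defined by the functions $g_{\mathbf s}$. Then $E\ge M/(2m)$. If it evaluates only binary points, as the center-cut algorithm does, then $E\ge M/2$.*

*Proof.* For (a), let $i\le|S|$. The first $i-1$ cuts were generated at binary points, so by Lemma 3 there is an $\mathbf s$ for which all of them are also linearizations of $g_{\mathbf s}$. The ball of radius $\rho$ around $\mathbf s$ satisfies these cuts. Hence $(\mathbf s,\rho)$ is feasible in (1), and $r^i\ge\rho$.

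For (b), fix the random choices of the algorithm and answer its queries using $g_0$. Let $\mathbf z^1,\dots,\mathbf z^{E'}$, with $E'\le E$, be the points evaluated before it stops or reaches $E$ evaluations. If $\mathbf s\notin\bigcup_tA(\mathbf z^t)$, the run on $g_{\mathbf s}$ receives the same answers. Every binary point evaluated in that run is infeasible, since $g_0>0$ on $C$.

The algorithm therefore succeeds for at most $Em$ choices of $\mathbf s$, or at most $E$ choices if all queries are binary. Averaging over its random choices gives $Em\ge|S|/2$ in general, and $E\ge|S|/2$ in the binary case. □

Combining Theorems 1 and 3 gives the order of the saving.

**Corollary 1.** *For the Euclidean norm and $4\le\rho\sqrt m\le m$,*

$$\tfrac14\rho\sqrt m\le m-\log_2I_2(m,\rho)\le192\,\rho\sqrt m .$$

*For every $p\in[1,\infty]$ and $64\le k\le m$,*

$$\tfrac1{64}k\lambda\le m-\log_2I_p(m,\rho)\le96\,k\lambda .$$

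*Proof.* The right inequalities follow from Theorem 3(a). The left ones follow from Theorem 1, since $k-\log_2(2k)\ge k/4$ for $k\ge4$, and $k\lambda/32-1\ge k\lambda/64$ for $k\ge64$. □

The same bounds describe how many inequalities are needed to exclude all binary points up to a given margin. This is a counterpart, for the cube, of Doignon's bound $2^m$.

**Corollary 2.** *Let $1\le k\le m$. Every family of closed halfspaces covering $C$ has a subfamily whose union is within $\ell_p$-distance $\rho$ of each point of $C$, and whose size is at most the bound in (4). If $k\ge16$, its size is also at most the bound in (5). For some families, every such subfamily has at least $2^{m-96k\lambda}$ members.*

*Proof.* As long as some binary point is farther than $\rho$ from all selected halfspaces, select a halfspace containing that point. The points used satisfy the hypothesis of Lemma 1, which gives the upper bounds. For the lower bound, take the halfspaces $\{\delta_{\mathbf y}\le0\}$, $\mathbf y\in C$. They cover $C$, and by Theorem 2 each is within distance $\rho$ of at most one point of $S$. □

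## 7 Conclusions

For pure binary convex problems and $4/\sqrt m\le\rho\le\sqrt m$, a Euclidean ball of radius $\rho$ reduces the worst-case iteration count of the center-cut algorithm from $2^m$ to $2^{m-\Theta(\rho\sqrt m)}$. No other choice of binary trial solutions gives a saving of larger order. Allowing fractional evaluations can gain at most a further factor $m$ against our lower bound. The logarithm suggested by the usual ball example is present in the worst case only when the norm is close to $\ell_1$, namely when $q$ is at least of order $\log(m/k)$.

The constants have not been optimized, and in the Euclidean case the lower bound improves on the ball example only when $k/m$ is very small. The hard constraints are built from exponentially many inequalities, so the result concerns the number of evaluations and cuts, and does not give a running-time bound for compactly described problems. We have not determined the exact constant in the saving, nor whether the upper bounds in Corollary 2 have an analogue for the full integer lattice.

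## References

Alon, N., & Holzman, R. (2020). Near-sunflowers and focal families. arXiv:2010.05992.

Basu, A., Jiang, H., Kerger, P., & Molinaro, M. (2023). Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

Basu, A., & Oertel, T. (2017). Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, *27*, 866–889.

Blokh, E. L., & Zyablov, V. V. (1974). Coding of generalized concatenated codes. *Problems of Information Transmission*, *10*, 218–222.

Calinescu, G., Karloff, H., & Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, *34*, 358–372.

Deuber, W. A., Erdős, P., Gunderson, D. S., Kostochka, A. V., & Meyer, A. G. (1997). Intersection statements for systems of sets. *Journal of Combinatorial Theory, Series A*, *79*, 118–132.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry*, *3*, 71–85.

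Elzinga, J., & Moore, T. G. (1975). A central cutting plane algorithm for the convex programming problem. *Mathematical Programming*, *8*, 134–145.

Hijazi, H., Bonami, P., & Ouorou, A. (2014). An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, *26*, 31–44.

Kronqvist, J., Bernal, D. E., Lundell, A., & Westerlund, T. (2018). A center-cut algorithm for quickly obtaining feasible solutions and solving convex MINLP problems. Manuscript, February 2018.
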